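# Near-Optimal Herding with One Maximization per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

Herding generates each sample by maximizing a linear function over a set $\mathcal X\subset\mathbb R^d$, and it needs no other access to $\mathcal X$. Its error after $t$ samples is at most $\alpha/t$, where $\alpha$ depends on the geometry of $\mathcal X$ and can be arbitrarily large even in the plane. Harvey and Samadi removed this dependence using discrepancy theory, but their algorithm reads all of $\mathcal X$ before producing a sample.

We ask whether it is enough to change how Herding updates its weight vector, and we show that it is. There is a deterministic weight rule with error $O(\sqrt d\log^2 d/t)$ for every $t$, every compact subset $\mathcal X$ of the unit ball, and every target in its convex hull. The rule performs one maximization per sample and outputs every maximizer. Its error is within a factor $O(\log^2 d)$ of the lower bound for algorithms that know $\mathcal X$ completely. We do not show that the weights can be computed in polynomial time.

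**Keywords:** Herding, discrepancy theory, cutting planes, linear optimization oracles

## 1. Introduction

Herding (Welling (2009)) produces a deterministic sequence of points whose running mean approaches a prescribed target. It alternates between selecting a point that maximizes the inner product with a weight vector, and updating that vector. The underlying set is touched only through the maximization. This matters in applications, where the set is exponentially large or infinite.

The known $O(1/t)$ guarantees for Herding depend on the instance. They involve the distance from the target to the boundary of the convex hull (Chen et al. (2010); Bach et al. (2012)), or the constants in perceptron cycling theorems (Block and Levin (1970); Gelfand et al. (2010); Harks (2026)). Harvey and Samadi (2014) obtained error $O(\sqrt d\log^{2.5}n/t)$ for the mean of any $n$ points in the unit ball, and proved a lower bound of $\Omega(\sqrt d/t)$. By their reduction, the recent Euclidean Steinitz theorem (OpenAI (2026)) gives a matching upper bound. Both upper bounds come from ordering the entire set in advance.

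This leaves open whether the dependence on geometry is the price of Herding's limited access to the set, or only a defect of its update. An algorithm with such access must explore the set while sampling from it, and every exploratory step counts towards its error. We show that exploration costs at most a factor $O(\log^2 d)$. As far as we know, no bound $\alpha/t$ with $\alpha$ depending only on the dimension was previously available in this model.

The closest work on exploration concerns low-regret cutting planes (Gollapudi et al. (2021)), where the optimal regret $O(\sqrt d)$ is now known (Sakaue (2026); Gupta et al. (2026)). In our setting, a regret bound controls the accumulated error only in directions that separate the target from all samples seen so far. We must control every direction, and any correction must consist of whole samples.

### 1.1. Outline

Section 2 states the problem, the main theorem and the tools. Section 3 constructs and analyzes the weight rule. Section 4 shows that the original update has no comparable guarantee, and Section 5 lists open questions. Two geometric lemmas are proven in the appendices.

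## 2. Formal Definitions and Main Results

We write $|\cdot|$ for the Euclidean norm and $\log$ for the base 2 logarithm. The letter $V$ always denotes a finite subset of the unit ball. Its nonnegative real combinations form $\operatorname{cone}V$, and its nonnegative integer combinations form $\mathbb NV$. Let
$$V^*=\{z:\langle z,y\rangle\ge0\text{ for all }y\in V\},\qquad K_V=\{z\in V^*:|z|\le1\}.$$
If $0\notin\operatorname{conv}V$, then $K_V$ has nonempty interior, and $c_V$ denotes its centroid.

### 2.1. Weight Rules

Let $\mathcal X\subset\mathbb R^d$ be compact, with $|x|\le\delta$ for all $x\in\mathcal X$, and let $\mu\in\operatorname{conv}\mathcal X$. Herding is the iteration
$$x_{t+1}\in\arg\max_{x\in\mathcal X}\langle w_t,x\rangle,\tag{1a}$$
$$w_{t+1}=w_t+\mu-x_{t+1}.\tag{1b}$$
Ties are broken in a fixed way, so equal weights give equal samples. The *error* at time $t$ is $|\sum_{i\le t}x_i/t-\mu|$.

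**Definition 1 (Weight rule)** *A weight rule chooses $w_t$ as a function of $\mu$, $\delta$ and $x_1,\dots,x_t$. It has no other information about $\mathcal X$. The next sample is always given by (1a).*

**Question 2** *Is there a weight rule whose error is at most $\alpha\delta/t$ for all $\mathcal X$, $\mu$ and $t$, where $\alpha$ depends only on $d$? How small can $\alpha$ be?*

Theorem 3 of Harvey and Samadi (2014) applies to arbitrary sequences from $\mathcal X$, so $\alpha=\Omega(\sqrt d)$. Our main result nearly matches this.

**Theorem 3** *For each $d\ge2$ there is a deterministic weight rule whose error is $O(\delta\sqrt d\log^2d/t)$ for all $\mathcal X$, $\mu$ and $t\ge1$. The implied constant is absolute.*

We replace each point $x$ by $(x-\mu)/2\delta$. The points then lie in the unit ball, and the task is to keep the sum $S$ of the samples small. We use only two properties of (1a):

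- The weight $-q$ produces a point $x$ with $\langle q,x\rangle\le0$.
- Any earlier sample can be *replayed* by reusing its weight.

### 2.2. Discrepancy and Convexity

Let $\mathbf{st}_d$ be the least number such that every finite zero-sum family in the unit ball of $\mathbb R^d$ has an ordering whose partial sums all have norm at most $\mathbf{st}_d$. Classically $\mathbf{st}_d\le d$ (Grinberg and Sevastyanov (1980)). We use the sharp bound.

**Theorem 4 (OpenAI (2026))** $\mathbf{st}_d=O(\sqrt d)$.

Suppose we wish to replay points $y_1,\dots,y_N$ with sum $f$. By ordering the zero-sum family $(y_i-f/N)/2$, we can keep the running sum within $2\,\mathbf{st}_d$ of the segment $[S,S+f]$. All replays are ordered this way, so only their endpoints need to be controlled.

**Lemma 5** *Let $x,y_1,\dots,y_d$ lie in the unit ball, and suppose $|x+\sum_ib_iy_i|\le\omega$ with all $b_i\ge0$. For each integer $N\ge1$ there are integers $m\ge1$ and $n_i\ge0$ with $|mx+\sum_in_iy_i|\le N^d\omega+d/N$.*

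**Proof** Dirichlet's approximation theorem gives $1\le m\le N^d$ such that each $mb_i$ is within $1/N$ of its nearest integer $n_i$. ■

The *width* of a convex body $K$ along $x$ is $\max_{z\in K}\langle z,x\rangle-\min_{z\in K}\langle z,x\rangle$. By the classical Minkowski–Radon inequality, the centroid $c$ of $K$ satisfies
$$\langle c,x\rangle-\min_{z\in K}\langle z,x\rangle\ge\frac{\text{width of $K$ along $x$}}{d+1}.\tag2$$

The next lemma is a padded-volume argument of the kind used by Gollapudi et al. (2021). Its proof is in Appendix A.

**Lemma 6** *Let $K_1,K_2,\dots$ be convex bodies in the unit ball with centroids $c_i$. Suppose $K_{i+1}\subseteq\{z\in K_i:\langle z,x_i\rangle\ge0\}$, where $|x_i|\le1$. Let $\nu,\epsilon\in(0,1]$ and $\kappa=\nu/(4d+4)$. At most $d\kappa^{-d}\ln(2/\kappa\epsilon)$ indices $i$ satisfy both of the following conditions: the width of $K_i$ along $x_i$ is at least $\epsilon$, and $\langle\nu c_i+(1-\nu)p,x_i\rangle\le0$ for some $p\in K_i$.*

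We measure the room around a point $z\in V^*$ by an ellipsoid. For $\Lambda\ge1$, define
$$G_{V,\Lambda}(z)=\max\Big\{\ln\det\Sigma-\frac{\operatorname{tr}(\Sigma-I)}{\Lambda^2}\ :\ \Sigma\succ0,\ \ y^{\mathsf T}\Sigma y\le(1+\langle z,y\rangle)^2\ \ \forall y\in V\Big\}.$$

**Lemma 7** *The function $G_{V,\Lambda}$ is continuous and concave on $V^*$, takes values in $[0,2d\ln\Lambda]$, and does not increase when $V$ grows. Moreover:*

*(i) If $\epsilon\ge0$ and $1+\langle z',y\rangle\le(1+\epsilon)(1+\langle z,y\rangle)$ for all $y\in V$, then $G_{V,\Lambda}(z')\le G_{V,\Lambda}(z)+2d\epsilon$.*

*(ii) Let $V\subseteq V'$, $z\in V^*$ and $z'\in V'^*$. The excess*
$$G_{V,\Lambda}\big(\tfrac{z+z'}2\big)-\tfrac12G_{V,\Lambda}(z)-\tfrac12G_{V',\Lambda}(z')$$
*is nonnegative. Suppose that $z'-z=\chi+\zeta$, where $|\langle\zeta,y\rangle|\le\xi(1+\langle z',y\rangle)$ for all $y\in V$. Then, for every $x\in V'$, the excess is at least*
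$$\frac1{33}\min\Big\{1,\frac{\langle\chi,x\rangle^2}{(1+\langle z',x\rangle)^2}\Big\}-\frac{|\chi|^2}{\Lambda^2}-d\xi^2 .$$

The proof, in Appendix B, adapts the averaging argument behind the method of inscribed ellipsoids (Tarasov et al. (1988)).

## 3. Main Algorithmic Result

We construct a potential $\Phi_V(S)$, where $V$ is the set of samples seen so far. Section 3.2 shows that, with a suitable weight, a new sample barely increases it. Section 3.3 shows that replays can then make $S$ short, again with almost no increase.

### 3.1. The Potential

Let $A$ be a large absolute constant, fixed in the proof of Theorem 9. The letter $C$ denotes absolute constants that do not depend on $A$. We assume that $d$ is sufficiently large in terms of $A$; smaller dimensions are handled by adding zero coordinates. Set
$$J=2d^4,\qquad\rho=d^6,\qquad g=\lceil20\log d\rceil,\qquad P=2^g,\qquad h=40g,$$
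$$\gamma=\frac1{24h},\qquad\beta=P^{-10},\qquad L=\frac{A^2}{\gamma^2},\qquad B=2dhL=O(d\log^3d),$$
$$\theta_j=2^{-j},\qquad M_j=(1+\gamma)^j,\qquad\lambda_j=M_j\theta_j.$$
We will repeatedly use the estimates
$$P\ge d^{20},\qquad M_{j+h}\le2M_j,\qquad M_J=2^{o(J)},\qquad\lambda_j\le2^{-j/2},\qquad\textstyle\sum_{j\ge k}\lambda_j\le3\lambda_k.$$

A *chain* is a sequence $Z=(Z_0,\dots,Z_J)$ of points of $V^*$. We put $Z_j=0$ for $j<0$ and $r_j=(Z_j-Z_{j-1})/\theta_j$. Define
$$W_V(Z)=\sum_{j=0}^J\lambda_j\Big[L\,G_{V,2^h}\Big(\frac{Z_j+\beta Z_{j-h}}{\theta_j}\Big)+P^{-2}\,G_{V,4^J}\Big(\frac{Z_j}{\theta_{j+h}}\Big)\Big],$$
$$F_V(Z;S)=\sum_{j=0}^J\lambda_j\Big(\langle S,r_j\rangle-\frac{|r_j|^2}2\Big)+\lambda_{J+1}\frac{|S|^2}2+W_V(Z),\qquad\Phi_V(S)=\max_ZF_V(Z;S).$$
We call the two terms in the bracket the *main* and *auxiliary* terms of level $j$. They lie in $[0,B]$ and $[0,1/P]$ respectively. Hence the levels $j\ge k$ contribute between $0$ and $4B\lambda_k$ to $W_V$. The function $F_V$ is strongly concave in $Z$, so there is a unique *optimal chain*. The potential does not increase when $V$ grows.

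The next weight will be essentially $-Z_J$. Each link of the chain is pulled in the direction of $S$, as in ordinary Herding with step size $\theta_j$. Meanwhile the ellipsoids push the chain away from the boundary of $V^*$.

For two chains $Z,Z'$ we write $U_j=Z'_j-Z_j$ and $u_j=r'_j-r_j$. Summation by parts gives, for any vector $f$,
$$\sum_{j\le k}\lambda_j\langle r'_j,f\rangle=M_k\langle Z'_k,f\rangle-\gamma\sum_{j<k}M_j\langle Z'_j,f\rangle.\tag3$$
The last sum is nonnegative when $f\in\operatorname{cone}V$. This is the reason for letting $M_j$ grow.

For the optimal chain, put $r_{J+1}=S$, $\tau_j=r_j-S$ and $v_j=\tau_j-(1+\gamma)\tau_{j+1}$. Thus $M_k\tau_k=\sum_{j=k}^JM_jv_j$.

**Lemma 8** *Let $Z$ be optimal for $(V,S)$. Then every $v_j$ and $\tau_j$ lies in $\operatorname{cone}V$, and every chain $Z'$ satisfies*
$$W_V(Z')\le W_V(Z)+\sum_jM_j\langle v_j,U_j\rangle,\tag4$$
$$F_V(Z';S)\le\Phi_V(S)-\frac12\sum_j\lambda_j|u_j|^2-\sum_{j\ge k}M_j\langle v_j,Z'_j\rangle+4B\lambda_k\qquad(0\le k\le J).\tag5$$
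*Also $|r_0|^2\le2\Phi_V(S)$. If $|S|\le2\rho$, then*
$$|r_k|,\,|Z_k|\le C\rho,\qquad|Z_j-Z_k|\le C\rho\theta_k\ \ (j>k),\qquad\langle Z_J,\tau_k\rangle\le P\theta_k.\tag6$$
*Finally, $\Phi_V$ is $C\rho$-Lipschitz on the ball of radius $2\rho$.*

**Proof** Expanding and summing by parts,
$$F_V(Z';S)-F_V(Z;S)=W_V(Z')-W_V(Z)-\sum_jM_j\langle v_j,U_j\rangle-\frac12\sum_j\lambda_j|u_j|^2 .$$
Since $W_V$ is concave, (4) is the first-order optimality condition. Taking $Z'=0$ in the identity and using (4) gives $|r_0|^2\le2\Phi_V(S)$.

In (4), add a large multiple of any $z\in V^*$ to $Z_j$. Since $W_V\ge0$, we get $\langle v_j,z\rangle\ge0$. By Farkas' lemma $v_j\in\operatorname{cone}V$, and hence $\tau_j\in\operatorname{cone}V$.

For (5), replace $Z'_j$ by $0$ for all $j\ge k$. This changes $W_V$ by at most $4B\lambda_k$. Apply (4) to the resulting chain and substitute into the identity.

Next, compare $Z$ with the chain that stays at $Z_{k-1}$ from level $k$ onwards. Optimality gives $\sum_{j=k}^J\lambda_j(|r_j|^2/2-\langle S,r_j\rangle)\le4B\lambda_k$, so $|r_k-S|^2\le3|S|^2+8B$. This proves the first two parts of (6). It also bounds the gradient of $F_V(Z;S)$ in $S$, which gives the Lipschitz claim.

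Lastly, (5) with $Z'=Z$ gives $\sum_{j\ge k}M_j\langle v_j,Z_j\rangle\le4B\lambda_k$. Replacing each $Z_j$ by $Z_J$ adds at most $C\rho^2\lambda_k$. Hence $M_k\langle\tau_k,Z_J\rangle\le P\lambda_k$. ■

### 3.2. Adding One Sample

Let $|S|\le\rho$, $|x|\le1$ and $V'=V\cup\{x\}$; we allow $x\in V$. Let $Z$ be optimal for $(V,S)$ and $Z'$ for $(V',S+x)$. Define
$$\Delta=\Phi_{V'}(S+x)-\Phi_V(S),\qquad H=\Phi_V(S)-F_{V'}(Z';S),$$
$$Q_m=\Delta+H+\gamma\sum_{j<m}M_j\langle Z'_j,x\rangle.$$
The midpoint of $Z$ and $Z'$ is a chain for $V$, so its value is at most $\Phi_V(S)$. Therefore
$$H\ge\frac14\sum_j\lambda_j|u_j|^2+2\sum_j\lambda_j\big(LN_j+P^{-2}N'_j\big),\tag7$$
where $N_j,N'_j\ge0$ are the excesses, in the sense of Lemma 7(ii), for the main and auxiliary terms.

Apply Lemma 7(ii) to $N'_j$ with $\chi=U_j/\theta_{j+h}$ and $\zeta=0$. By (6), $|\chi|^2/16^J\le2^{-J}$. It follows that, whenever $H\le P^{-3}\lambda_j$,
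$$|\langle U_j,y\rangle|\le C\Big(P\sqrt{H/\lambda_j}+2^{-J/2}\Big)\big(\langle Z'_j,y\rangle+\theta_{j+h}\big)\qquad\forall y\in V'.\tag8$$

**Theorem 9** *Suppose that $\Delta\ge0$ and $\langle Z_J,x\rangle\le\theta_l$, where $g\le l\le J$. Then $Q_l\le A\lambda_{l-g}\le AP\lambda_l$.*

**Proof sketch.** The cost of the sample is the distance the chain moves along $x$. If level $k$ ends far from the hyperplane $x^\perp$, then the negative term in (3) pays this cost. If it ends close to the hyperplane, then its ellipsoid resists the movement. The auxiliary terms ensure that movement inherited from much coarser levels does not interfere.

**Proof** All summands of $Q_m$ are nonnegative. We have
$$\Delta+H=\sum_{j\le J}\lambda_j\langle r'_j,x\rangle+\tfrac12\lambda_{J+1}\big(|S+x|^2-|S|^2\big).$$
By (3) and (6), $Q_m\le M_m\langle Z'_m,x\rangle+C\rho\lambda_m$. For $m\le l$, the hypothesis and (6) give $\langle Z_m,x\rangle\le C\rho\theta_m$. Taking $m=k+g$, we obtain
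$$Q_{k+g}\le2M_k|\langle U_{k+g},x\rangle|+\lambda_k\qquad(0\le k\le l-g).\tag9$$
We prove $Q_{k+g}\le A\lambda_k$ by induction on $k$.

**Initial case.** By (7), $|U_g|\le\sum_j\theta_j|u_j|\le C\sqrt{Q_g}$. So $Q_g\le C\sqrt{Q_g}+1$, and $Q_g\le A$ if $A$ is large.

**Inductive step.** Let $k\ge1$. The induction hypothesis gives $Q_{k+g-1}\le2A\lambda_k$. Let $p$ and $p'$ be the arguments of the main term of level $k$ for $Z$ and $Z'$. Then
$$H\le2A\lambda_k,\qquad|u_j|^2\le8A\lambda_k/\lambda_j,\qquad1+\langle p',x\rangle\le3A/\gamma .$$
Write $p'-p=\chi+\zeta$, where $\chi=(U_k-U_{k-h})/\theta_k$ and $\zeta=(1+\beta)U_{k-h}/\theta_k$. Summing the bounds on $u_j$ gives
$$|\chi|^2\le CA2^h,\qquad|U_{k+g}-U_k|\le C\sqrt A\,\theta_k.$$

If $k\ge h$, then $H\le4AP^{-40}\lambda_{k-h}$. So (8) yields, for all $y\in V'$,
$$\frac{|\langle U_{k-h},y\rangle|}{\theta_k}\le P^{-18}\Big(1+\frac{\langle Z'_{k-h},y\rangle}{\theta_k}\Big)\le P^{-8}\big(1+\langle p',y\rangle\big).\tag{10}$$
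If $k<h$, then $U_{k-h}=0$ and (10) is trivial.

Thus Lemma 7(ii) applies to $N_k$ with $\xi=2P^{-8}$. By (7), $N_k\le\gamma^2/A$. Also $|\chi|^2/4^h+d\xi^2\le\gamma^2/A$. Consequently
$$\min\Big\{1,\frac{\gamma^2\langle\chi,x\rangle^2}{9A^2}\Big\}\le\frac{66\gamma^2}A,$$
and so $|\langle\chi,x\rangle|\le C\sqrt A$. Inequality (10) with $y=x$ gives $|\langle U_{k-h},x\rangle|\le\theta_k$. Adding the three parts of $U_{k+g}$, we get $|\langle U_{k+g},x\rangle|\le C\sqrt A\,\theta_k$. Now (9) gives $Q_{k+g}\le C\sqrt A\,\lambda_k$, which is at most $A\lambda_k$ for large $A$. ■

### 3.3. Shortening the Sum

The vector $\tau_k\in\operatorname{cone}V$ is a fractional replay that would move $S$ to $r_k$. The next lemma bounds the effect of carrying out part of it.

**Lemma 10** *Let $Z$ be optimal for $(V,S)$, and suppose $\tau_k-f\in\operatorname{cone}V$, where $0\le k\le J$. Let $Z'$ be optimal for $(V,S+f)$. Then*
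$$\Phi_V(S+f)-\Phi_V(S)+\frac12\sum_{j\le k}\lambda_j|u_j|^2+\gamma\sum_{j<k}M_j\langle Z'_j,f\rangle\le4B\lambda_k+\frac12\sum_{j=k+1}^{J+1}\lambda_j\big(|S+f|^2-|r_j|^2\big).$$

**Proof** Start from
$$\Phi_V(S+f)=F_V(Z';S)+\sum_{j\le J}\lambda_j\langle r'_j,f\rangle+\tfrac12\lambda_{J+1}\big(|S+f|^2-|S|^2\big).$$
Substitute (3), (5) and the identity
$$\sum_{j\ge k}M_j\langle v_j,Z'_j\rangle=M_k\langle\tau_k,Z'_k\rangle+\sum_{k<j\le J}\lambda_j\langle\tau_j,r'_j\rangle .$$
The resulting term $M_k\langle f-\tau_k,Z'_k\rangle$ is nonpositive. Each level $k<j\le J$ contributes $\lambda_j$ times
$$\langle f-\tau_j,r'_j\rangle-\tfrac12|u_j|^2=\langle S+f,r'_j\rangle-\tfrac12|r'_j|^2-\tfrac12|r_j|^2\le\tfrac12\big(|S+f|^2-|r_j|^2\big).$$
The remaining terms are those in the statement. ■

**Theorem 11** *Suppose that $0\notin\operatorname{conv}V$, $|S|\le d$ and $\Phi_V(S)\le4B$. Then there is $S'\in S+\mathbb NV$ with*
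$$|S'|\le R:=C\sqrt{hB}=O(\sqrt d\log^2d)\qquad\text{and}\qquad\Phi_V(S')\le\Phi_V(S)+2^{-J/5}.$$

**Proof sketch.** We minimize a slight perturbation of the potential over all replays. At the minimizer, the differences $r_k-r_{k+1}$ have total squared length $O(B)$ up to level $J/2$. Those more than $h$ levels apart are almost orthogonal. Hence $r_{J/2}$ is short. Moving to a rounding of $r_{J/2}$ then costs almost nothing.

**Proof** Let $\epsilon_0=2^{-J/4}$ and $c=c_V$. Let $S^*$ minimize $\Phi_V(\cdot)-\epsilon_0\langle c,\cdot\rangle$ over $S+\mathbb NV$. A minimizer exists because the objective is coercive and, as $0\notin\operatorname{conv}V$, bounded subsets of $\mathbb NV$ are finite. We have
$$\Phi_V(S^*+f)-\Phi_V(S^*)\ge\epsilon_0\langle c,f\rangle\ge0\qquad\forall f\in\mathbb NV.\tag{11}$$
From now on $Z$, $r_j$, $\tau_j$ and $v_j$ refer to $(V,S^*)$. For each $k$, Carathéodory's theorem gives a decomposition
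$$\tau_k=n_k+\sum_ib_iy_i,\qquad n_k\in\mathbb NV,\quad y_i\in V,\quad b_i\in[0,1),\tag{12}$$
with at most $d$ terms in the sum. Call $y_i$ *heavy* if $b_i>P^{-2}$.

**A crude bound.** Apply Lemma 10 with $f=n_k$. Its left side is nonnegative, and $|S^*+n_k|\le|r_k|+d$. So some $j$ with $k<j\le J+1$ satisfies
$$|r_j|^2\le(|r_k|+d)^2+16B\le(|r_k|+2d)^2.$$
Iterating from $k=0$ until we reach $r_{J+1}=S^*$ gives $|S^*|\le|r_0|+2d(J+1)$. Moreover,
$$|r_0|^2\le2\Phi_V(S^*)\le8B+2\epsilon_0(|S^*|+d).$$
These inequalities imply
$$|S^*|\le\rho,\qquad\Phi_V(S^*)\le\Phi_V(S)+2\rho\epsilon_0,\qquad|r_0|^2\le10B.\tag{13}$$
In particular (6) holds. By (11), Theorem 9 can be used at $S^*$ with any $x\in V$.

**Distant levels are almost orthogonal.** We claim that
$$|\langle r_j,\tau_k\rangle|\le1/P\qquad(0\le j\le k-h,\ \ k\le J).\tag{14}$$
By (6), each heavy point in (12) has $\langle Z_J,y_i\rangle\le P^3\theta_k=\theta_{k-3g}$. Let $f$ be either $n_k$ or a heavy point, and let $Z'$ be optimal for $(V,S^*+f)$. Use Lemma 10 in the first case and Theorem 9 with $l=k-3g$ in the second. Together with (11), both give
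$$\epsilon_0\langle c,f\rangle+\tfrac14\lambda_j|u_j|^2+\gamma M_j\langle Z'_j,f\rangle\le P^5\lambda_k\qquad(0\le j\le k-h).\tag{15}$$
All three terms are nonnegative, and $\lambda_k\le2P^{-40}\lambda_j$. Hence $|u_j|\le P^{-17}$ and $0\le\langle Z'_j,f\rangle\le P^{-34}\theta_j$. The second bound holds for $j-1$ as well, so
$$|\langle r_j,f\rangle|\le|\langle r'_j,f\rangle|+|u_j||f|\le P^{-16}.$$
The points that are not heavy contribute at most $Cd\rho P^{-2}$ to $|\langle r_j,\tau_k\rangle|$. Summing over (12) proves (14).

**The shift by $\beta Z_{k-h}$ is negligible.** Fix $x\in V$ and put $a_j=\langle Z_j,x\rangle$. We claim that
$$a_{k-h}\le P^9(a_k+\theta_k)\qquad(0\le k\le J).\tag{16}$$
We may assume $j:=k-h\ge0$. If $a_k\ge P^{-8}\theta_j$, the claim follows from $a_j\le a_k+C\rho\theta_j$.

Otherwise let $a=a_k+P\theta_k$, so that $a_J\le a\le2P^{-8}\theta_j$. Choose $l$ with $a\le\theta_l<2a$. Then $j+7g\le l\le k$, and Theorem 9 gives
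$$Q_l\le4APM_ja\le8AP^{-7}\lambda_j .$$
The first bound shows that $\langle Z'_j,x\rangle\le4APa/\gamma$, where $Z'$ is optimal for $(V,S^*+x)$. The second bound and (8) show that $a_j\le2\langle Z'_j,x\rangle+\theta_k$. This proves (16).

**Bounding the squared differences.** Put
$$z_k=\frac{Z_k}{\theta_k},\qquad e_k=\frac{Z_J-Z_k}{\theta_k}=\sum_{k<i\le J}2^{k-i}r_i,\qquad D_k=\frac{r_k-e_k}2,\qquad\eta_k=r_k-r_{k+1}.$$
For $k<J$, direct calculation gives
$$z_k-z_{k-1}=D_k+\frac{Z_J}{\theta_{k-1}},\qquad\eta_k=2D_k-D_{k+1},\qquad v_k=\eta_k-\gamma\tau_{k+1}.\tag{17}$$

Apply (4) to the chain in which $Z_k$ is replaced by $Z_{k-1}/2$. This replaces $z_k$ by $z_{k-1}$. Only the two terms of level $k$ and the main term of level $k+h$ can change. Write $G=G_{V,2^h}$. By Lemma 7(i) and (16), the main term of level $k$ is at most $L(G(z_k)+2d/P)$ before the replacement, and at least $LG(z_{k-1})$ after it. Since $\langle v_k,Z_J\rangle\ge0$, we obtain
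$$\langle v_k,D_k\rangle\le\langle v_k,z_k-z_{k-1}\rangle\le L\big(G(z_k)-G(z_{k-1})\big)+\frac{2dL+2}P.$$
This telescopes to $\sum_{k\le m}\langle v_k,D_k\rangle\le B+1$ for every $m<J$.

Let $Y_m=\sum_{k=0}^m|D_k|^2$, and suppose $m+2h\le J$. By (17) and the inequality $2\langle a,b\rangle\le|a|^2+|b|^2$,
$$\sum_{k\le m}\langle\eta_k,D_k\rangle\ge Y_m-\tfrac12Y_{m+2h}.$$
Next, write $\tau_{k+1}=\tau_{k+2h}+\sum_{i=k+1}^{k+2h-1}\eta_i$. We have $|\langle\tau_{k+2h},D_k\rangle|\le2/P$, because (14) covers the terms $r_i$ of $D_k$ with $i\le k+h$, and the other terms contribute at most $C\rho^22^{-h}$. For each of the fewer than $2h$ offsets $i-k$, apply Cauchy–Schwarz and (17). This gives
$$\sum_{k\le m}\langle\tau_{k+1},D_k\rangle\le1+6hY_{m+2h}.$$
Since $6h\gamma=1/4$, the last three estimates combine to
$$Y_m\le B+2+\tfrac34Y_{m+2h}.$$
Iterate this $\lfloor J/4h\rfloor$ times from $m=J/2$, and use $Y_J\le CJ\rho^2$. The result is $Y_{J/2}\le5B$.

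**The middle level is short.** Fix $m=J/2$. By (17), $\sum_{k<m}|\eta_k|^2\le9Y_m\le45B$. Since $\eta_k=\tau_k-\tau_{k+1}$, inequality (14) gives $|\langle\eta_i,\eta_k\rangle|\le4/P$ whenever $|i-k|>h$. Therefore
$$|r_m-r_0|^2=\Big|\sum_{k<m}\eta_k\Big|^2\le45(2h+1)B+\frac{4J^2}P.$$
Together with (13), this shows $|r_m|\le C\sqrt{hB}$.

**Rounding.** Consider (12) for $k=m$, and select each heavy $y_i$ independently with probability $b_i$. The sum of the selected points has variance at most $d/4$. So for some selection $I$, the vector $f=n_m+\sum_{i\in I}y_i$ satisfies $|f-\tau_m|\le\sqrt d$. Put $S'=S^*+f$. Then $|S'|\le|r_m|+\sqrt d\le R$.

By (15),
$$\langle c,f\rangle\le(d+1)P^5\lambda_m/\epsilon_0=2^{-J/4+o(J)}.$$
The minimum of $\langle\cdot,f\rangle$ over $K_V$ is $0$. Hence (2) gives $\langle z,f\rangle\le(d+1)|z|\langle c,f\rangle$ for all $z\in V^*$. If $Z'$ is optimal for $(V,S')$, then (3) and (6) give
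$$\Phi_V(S')-\Phi_V(S^*)\le F_V(Z';S')-F_V(Z';S^*)\le M_J\langle Z'_J,f\rangle+\lambda_{J+1}R^2\le2^{-J/4+o(J)}.$$
Combining this with (13) finishes the proof. ■

### 3.4. Proof of Theorem 3

Theorems 9 and 11 each allow a tiny increase in the potential, so we can afford to use them only a bounded number of times. We use them for samples that are hard to cancel. The other samples are undone almost exactly by Lemma 5.

---

**Algorithm 1: The weight rule**

Start with $V=\emptyset$ and $S=0$. Throughout, $S$ is the sum of all samples, including replays. Repeat the following round.

1. Let $Z$ be optimal for $(V,S)$, and let $q=Z_J+2^{-d^2}c_V$. Use the weight $-q$, obtaining a sample $x$.
2. Let $\omega=\max_{z\in K_V}\langle z,x\rangle$. Then insert $x$ into $V$.
3. If $0\in\operatorname{conv}V$, stop making rounds. For $i=1,2,\dots$, replay a nonempty multiset whose sum has norm at most $2^{-i}$.
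4. Otherwise, if $\omega\le2^{-d^5}$, the round is *narrow*. Replay a multiset whose sum $f$ satisfies $|x+f|\le3d\,\omega^{1/(d+1)}$.
5. Otherwise the round is *wide*. Replay a multiset that moves $S$ to the point $S'$ of Theorem 11.

---

**Proof** (of Theorem 3). Step 3 is possible by Carathéodory's theorem and Lemma 5 with $\omega=0$. For step 4, cone duality shows that $\omega$ is the distance from $-x$ to the cone of the earlier samples. This distance is positive, since step 3 did not apply. Carathéodory's theorem and Lemma 5 with $N=\lfloor\omega^{-1/(d+1)}\rfloor$ then provide $f$.

We show by induction that $|S|\le R+1$ and $\Phi_V(S)\le4B$ at the start of each round, and that Theorem 11 applies whenever step 5 is reached. Initially $\Phi_\emptyset(0)\le3(B+1)$. It suffices to prove that the total increase in the potential is $o(1)$, and that the total displacement of $S$ in narrow rounds is $o(1)$.

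**Counting rounds.** Let $\nu=2^{-d^2}/d^7$. By (6), $q/d^7=\nu c_V+(1-\nu)p$ for some $p\in K_V$. Also $\langle q,x\rangle\le0$. By Lemma 6, for each $i\ge0$, the width of $K_V$ along $x$ is at least $2^{-i}$ in at most $2^{3d^3}(i+1)$ narrow or wide rounds. This width is at least $\omega$, because $0\in K_V$. In particular, there are at most $2^{4d^3}$ wide rounds.

**Narrow rounds.** Their total displacement is at most
$$\sum_{i\ge d^5}2^{3d^3}(i+2)\cdot3d\,2^{-i/(d+1)}\le2^{-d^3}.$$
Enlarging $V$ does not increase the potential. By the Lipschitz bound in Lemma 8, these rounds increase it by $o(1)$ in total.

**Wide rounds.** Here $V$ denotes the set at the start of the round. If $\langle c_V,x\rangle\ge0$, then $\langle Z_J,x\rangle\le0$. By Theorem 9, the sample $x$ increases the potential by at most $AP2^{-J/2}$.

Suppose instead that $\langle c_V,x\rangle<0$, and that the width lies in $[2^{-i},2^{1-i}]$ with $i\ge0$. Then $\langle Z_J,x\rangle\le2^{-d^2+1-i}$. Theorem 9 with $l=\min\{J,d^2+i-1\}$ bounds the increase by
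$$AP\big(2^{-J/2}+2^{-(d^2+i-1)/2}\big).$$
By Lemma 6 with $\nu=1$, there are at most $d^{2d}(i+1)$ such rounds for each $i$.

Each use of Theorem 11 adds at most $2^{-J/5}$. The total increase over wide rounds is therefore at most
$$2^{4d^3}\big(AP2^{-J/2}+2^{-J/5}\big)+AP\,d^{2d}\sum_{i\ge0}(i+1)2^{-(d^2+i-1)/2}=o(1).$$
Before step 5 we also have $|S|\le R+2\le d$. This completes the induction.

**The error.** Every replayed multiset begins and ends with $|S|\le R+3$. With the ordering from Section 2.2, we have $|S|\le R+3+2\,\mathbf{st}_d$ at all times. Undoing the normalization, the error is
$$O\big(\delta(\mathbf{st}_d+\sqrt d\log^2d)/t\big).\tag{18}$$
Theorem 4 now gives the stated bound. ■

## 4. Lower Bound for the Original Update

An elementary example confirms that (1b) must be changed.

**Proposition 12** *For each $\epsilon\in(0,1)$ there are five points in the plane, with mean $\mu=0$ and norms at most $2$, on which Herding with $w_0=0$ has error at least $1/(6\epsilon t)$ for some $t$.*

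**Proof** Take $(1/2,0)$, $(-1/2,0)$, $(1,\epsilon)$, $(-1,\epsilon)$ and $(0,-2\epsilon)$, breaking ties in this order. Then $w_1=(-1/2,0)$.

Suppose the weight is $(\pm1/2,-k\epsilon)$ with $k\epsilon^2<1/6$. The point $(\pm1,\epsilon)$ has score $1/2-k\epsilon^2>1/3$, and every other point has score below $1/3$. So the next weight is $(\mp1/2,-(k+1)\epsilon)$. Eventually $|w_t|\ge1/(6\epsilon)$, and the error equals $|w_t|/t$. ■

## 5. Conclusions

### 5.1. Remarks

Exact maximization is not needed. Theorem 3 holds for any procedure that returns a point $x\in\mathcal X$ with $\langle w,x-\mu\rangle\ge0$ and that repeats its answer when a weight is repeated. The inequality is the condition studied by Gelfand et al. (2010). New answers may even be chosen adversarially.

Theorem 4 is used only to order the replays, and (18) does not depend on it. With the classical bound $\mathbf{st}_d\le d$, we already obtain error $O(\delta d/t)$ for every set. Harvey and Samadi (2014) derive this rate for the original update when the convex hull is in John's position and centered at $\mu$.

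### 5.2. Open questions

The best $\alpha$ in Question 2 lies between $\Omega(\sqrt d)$ and $O(\sqrt d\log^2d)$. We do not know whether any logarithmic factor is necessary.

Our rule is economical only in its access to $\mathcal X$. It stores all earlier samples, minimizes over $S+\mathbb NV$, and uses a non-constructive ordering. Can a comparable error be achieved with $\operatorname{poly}(d)$ time and memory per sample?

## Appendix A. Proof of Lemma 6

Let $K_i^+$ be the set of points within distance $\kappa\epsilon$ of $K_i$. These sets are nested, and their volumes lie between $(\kappa\epsilon)^d$ and $2^d$ times that of the unit ball.

Consider an index satisfying both conditions. Let $b\ge\epsilon$ be the width, and let $z_0$ minimize $\langle\cdot,x_i\rangle$ over $K_i$. By (2),
$$0\ge\langle\nu c_i+(1-\nu)p,x_i\rangle\ge\langle z_0,x_i\rangle+4\kappa b.$$
Every point $z$ of the set $z_0+\kappa(K_i^+-z_0)\subseteq K_i^+$ therefore satisfies
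$$\langle z,x_i\rangle\le-4\kappa b+\kappa(b+\kappa\epsilon)<-\kappa\epsilon .$$
So this set is disjoint from $K_{i+1}^+$, and the volume shrinks by a factor of at most $1-\kappa^d$. This can happen at most $d\kappa^{-d}\ln(2/\kappa\epsilon)$ times. ■

## Appendix B. Proof of Lemma 7

Let $\phi(\Sigma)$ denote the objective. The matrix $I$ is feasible and $\phi(I)=0$. The unconstrained maximum is attained at $\Lambda^2I$ and is at most $2d\ln\Lambda$. The superlevel sets of $\phi$ are compact, so the constrained maximum is attained. Enlarging $V$ only adds constraints.

Dividing $\Sigma$ by $s\ge1$ lowers $\phi$ by at most $d\ln s$. This proves (i), which in turn implies continuity.

For (ii), let $\Sigma$ and $\Sigma'$ be optimal for $(V,z)$ and $(V',z')$. Write $\Sigma=T^{\mathsf T}T$ and $\Sigma'=T^{\mathsf T}DT$ with $D$ diagonal, and let $\Gamma=T^{\mathsf T}D^{1/2}T$ be their geometric mean. Then
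$$\det\Gamma=\sqrt{\det\Sigma\,\det\Sigma'},\qquad2\Gamma\preceq\Sigma+\Sigma',\qquad y^{\mathsf T}\Gamma y\le\sqrt{y^{\mathsf T}\Sigma y\cdot y^{\mathsf T}\Sigma'y}\quad\forall y.$$
For $y\in V$, put $a=1+\langle z,y\rangle$, $a'=1+\langle z',y\rangle$ and $\bar a=(a+a')/2$. We have $y^{\mathsf T}\Gamma y\le aa'\le\bar a^2$, so $\Gamma$ is feasible at the midpoint. Also $\phi(\Gamma)\ge(\phi(\Sigma)+\phi(\Sigma'))/2$. Hence the excess is nonnegative. Taking $V'=V$ and using continuity proves concavity.

For the quantitative bound, note that $\langle\chi,y\rangle^2\le2(a'-a)^2+2\xi^2a'^2$. Thus
$$y^{\mathsf T}\Big(\Gamma+\frac{\chi\chi^{\mathsf T}}8\Big)y\le(1+\xi^2)\bar a^2,\qquad y^{\mathsf T}\,\frac{\Sigma+\Sigma'+2\Gamma}4\,y\le\bar a^2 .$$
The average of these two matrices is $\Gamma+E$, where
$$E=\frac{\chi\chi^{\mathsf T}}{16}+\frac{\Sigma+\Sigma'-2\Gamma}8\succeq0.$$
So $(\Gamma+E)/(1+\xi^2)$ is feasible at the midpoint. Moreover, $\operatorname{tr}(\Gamma+E)\le\frac12\operatorname{tr}(\Sigma+\Sigma')+|\chi|^2$.

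We may assume $x\ne0$. The largest eigenvalue of $\Gamma^{-1/2}E\Gamma^{-1/2}$ is at least $x^{\mathsf T}Ex/x^{\mathsf T}\Gamma x$. The excess is therefore at least
$$\ln\Big(1+\frac{x^{\mathsf T}Ex}{x^{\mathsf T}\Gamma x}\Big)-\frac{|\chi|^2}{\Lambda^2}-d\xi^2.$$

Let $s=\sqrt{x^{\mathsf T}\Sigma x}$, $s'=\sqrt{x^{\mathsf T}\Sigma'x}$ and $b=1+\langle z',x\rangle$. Since $x\in V'$, we have $s'\le b$. Also
$$\frac{x^{\mathsf T}Ex}{x^{\mathsf T}\Gamma x}\ge\frac{\langle\chi,x\rangle^2/16+(s-s')^2/8}{ss'}.$$
If $s\le2b$, the right side is at least $\langle\chi,x\rangle^2/32b^2$. If $s>2b$, then $s>2s'$ and the right side is at least $1/16$. The claim follows because $\ln(1+u/32)\ge u/33$ for $u\in[0,1]$. ■
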